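# REGULAR VALUES BELOW THE SARD THRESHOLD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $F$ be a Fredholm mapping of index $k\ge1$ between separable Banach spaces, for instance a mapping from $\mathbb R^{m+k}$ into $\mathbb R^m$. The theorems of Sard and Smale give local Lipschitz error bounds for the equation $F(x)=y$ at almost every $y$ when $F$ is $C^{k+1}$. We prove that local Hölder error bounds, with every exponent below $1/(k+1)$, hold at almost every $y$ as soon as $F$ is $C^{1+k/2}$. This range of exponents cannot be enlarged in any class $C^s$ with $s<k+1$. For $m\ge2$ the smoothness is also sharp: below it no prescribed modulus serves all mappings. In finite dimensions, $C^{3/2}$ suffices after almost every linear perturbation. For $m\ge2$, however, there is a $C^1$ mapping none of whose $C^2$-small $C^\infty$ perturbations has Hölder error bounds at all of its zeros.

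**1. Introduction.** Let $F$ map an open subset $U$ of a Banach space $X$ into a Banach space $Y$, and let $Q$ be the level set of $F$ through a point $z$. Ioffe [8] calls $z$ *regular* if
$$d_Q(x)\le r\|F(x)-F(z)\|$$
for some $r$ and all $x$ near $z$, where $d_Q$ is the distance to $Q$. By Ljusternik's theorem this error bound holds when $F$ is $C^1$ and $F'(z)$ is onto. Often it is the only consequence of surjectivity that one uses.

The classical notion of regularity owes much of its value to being typical. If $F$ is a $C^{k+1}$ Fredholm mapping of index $k$, the derivative is onto at every point of almost every level set [14], [15]. With fewer derivatives this is false [16], and we ask what then remains of the error bound. Some weakening is unavoidable, since a Lipschitz function of two variables may have no regular point at all (Theorem 3).

DEFINITION. A *gauge* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ vanishing only at zero. The point $z$ is *$\varphi$-regular* for $F$ if, for some $c>0$ and all $x$ near $z$,
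$$c\,\varphi(c\,d_Q(x))\le\|F(x)-F(z)\|.\tag{1.1}$$
We call $y$ a *$\varphi$-regular value* if all points of $F^{-1}(y)$ are $\varphi$-regular.

The gauge $\varphi(t)=t$ gives Ioffe's notion, and $\varphi(t)=t^p$ gives a Hölder error bound with exponent $1/p$.

Say that a gauge is *admissible* for $C^s(\mathbb R^{m+k},\mathbb R^m)$ if, for every mapping of this class, almost every $y$ is a $\varphi$-regular value. For $k\ge1$ and $m\ge2$ there are three regimes.

(I) If $s\ge k+1$, then $\varphi(t)=t$ is admissible.

(II) If $1+k/2\le s<k+1$, then $\varphi$ is admissible if and only if
$$\int_0^1\varphi(t)\,t^{-k-2}\,dt<\infty.\tag{1.2}$$

(III) If $1\le s<1+k/2$, then no gauge is admissible.

Statement (I) follows from Sard's theorem. We prove (II) and (III). For $m=1$, statement (II) holds for all $1\le s<k+1$.

The main theorem (§2) establishes the sufficiency of (1.2) for Fredholm mappings, together with a matching openness estimate. Thus an error bound and an open mapping theorem survive even when almost every value is critical. Sharpness is proved in §3.

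In §4 we perturb the mapping, as in Thom's transversality theorem. In finite dimensions the conclusions of the main theorem hold for almost every linear perturbation of a $C^{1+\alpha}$ mapping if $\alpha>k/(2k+6)$. For $m\ge2$ we construct a $C^1$ mapping for which Hölder error bounds fail after every $C^2$-small $C^\infty$ perturbation. We do not know whether Hölder bounds are typical under such perturbations when $m\ge2$ and $0<\alpha\le k/(2k+6)$.

Hölder error bounds are usually derived from analytic structure, following Łojasiewicz [11], and generic regularity of nonsmooth mappings from tameness [9]. Without such structure one has continuity of solution sets at Baire generic values, but with no rate; see [5]. The refinements of Sard's theorem in [2], [6], [7], [12], [17] estimate the size of critical sets and their images. We use one of them to discard points of corank at least two. Points of corank one cannot be discarded. We treat them by a quantitative form of the remark that a function has only countably many local extreme values.

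The closest precedent is the work of Bates [1], who showed that the range of an everywhere singular mapping is null under less smoothness than Sard's theorem requires. Our examples use the nested cubes of Whitney [16] and the tree-valued mappings of Kaufman [10]. Proposition 3 is in the spirit of Berger's parablenders [3].

For $s=l+\alpha$ with $l\ge1$ an integer and $0<\alpha<1$, the class $C^s$ consists of mappings whose $l$th derivative is locally $\alpha$-Hölder. The *corank* of $F$ at $x$ is the codimension of the range of $F'(x)$. Unless stated otherwise, $\mathbb R^n$ carries the maximum norm. The letters $c,C$ denote positive constants which may change from line to line.

We call a subset of a separable Banach space *null* if it is covered by countably many Borel sets $E$ with the following property: there is a nonzero finite-dimensional subspace, depending on $E$, every translate of which meets $E$ in a set of Lebesgue measure zero. In $\mathbb R^m$ these are the Lebesgue null sets. In general they are Haar null, and so have dense complement [4]. "Almost every" refers to this notion.

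**2. The main theorem.** We shall use the following theorem of Moreira [12]. For integer $s$ it is [6, 3.4.3].

PROPOSITION 1. *Let $G$ be a $C^s$ mapping, $s\ge1$, from an open subset of $\mathbb R^n$ into $\mathbb R^m$, and let $0\le r<m\le n$. Then the image of $\{x\mid \operatorname{rank}G'(x)\le r\}$ has zero Hausdorff measure of dimension $r+(n-r)/s$.*

In this section $X$ and $Y\ne\{0\}$ are separable, $F:U\to Y$ is $C^1$, and each $F'(x)$ is a Fredholm operator of index $k\ge1$.

THEOREM 1. *Let $F$ be of class $C^{1+k/2}$, and let the gauge $\varphi$ satisfy (1.2). Then almost every $y\in Y$ has the following property. For each $z\in Q=F^{-1}(y)$ there are $c,\varepsilon>0$ such that*
$$c\,\varphi(c\,d_Q(x))\le\|F(x)-y\|\qquad\text{if }\|x-z\|<\varepsilon,\tag{2.1}$$
$$B(y,c\,\varphi(cr))\subset F(B(x,r))\qquad\text{if }x\in Q,\ \|x-z\|<\varepsilon,\ 0<r<\varepsilon.\tag{2.2}$$

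We first recall the local form of a Fredholm mapping. Let $z\in U$ and $Y=Y_0\oplus V$, where $Y_0$ is a closed subspace of the range of $F'(z)$ and $1\le\dim V=m<\infty$. If $\pi$ is the projection onto $Y_0$ along $V$, then $\pi F'(z)$ is onto and has a kernel of dimension $k+m$. The inverse function theorem gives a bi-Lipschitz diffeomorphism $\Psi$, as smooth as $F$, from a set $B\times W$ onto a neighbourhood of $z$, such that
$$F(\Psi(u,w))=u+G(u,w).\tag{2.3}$$
Here $B$ is an open ball in $Y_0$, $W$ is a bounded open cube in $\mathbb R^{k+m}$, and $G$ is a Lipschitz mapping into $V$. The corank of $F$ at $\Psi(u,w)$ equals that of $G(u,\cdot)$ at $w$.

The next proposition requires only one derivative.

PROPOSITION 2. *Let $\varphi$ satisfy (1.2). For almost every $y$, (2.1) and (2.2) hold at each $z\in F^{-1}(y)$ at which the corank is at most one.*

PROOF. Near a point of corank at most one we can take $V=\mathbb Re$ and write $G=ge$ in (2.3). Countably many such charts cover all these points, so it suffices to treat one chart. Since $\varphi$ is monotone, (1.2) gives
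$$\sum_j2^{j(k+1)}\varphi(2^{-j})<\infty.\tag{2.4}$$
In particular $\varphi(t)\le t$ for small $t$.

For a closed dyadic cube $D\subset W\subset\mathbb R^{k+1}$ of side $l(D)$, write
$$g(u,D)=[a_D(u),b_D(u)].$$
The functions $a_D,b_D$ have a common Lipschitz constant $L$. Let $E$ be the set of points $u+te$, $u\in B$, such that
$$\min\{|t-a_D(u)|,\ |t-b_D(u)|\}\le\varphi(l(D))\tag{2.5}$$
for infinitely many $D$. This is a Borel set. There are at most $C2^{j(k+1)}$ cubes of side $2^{-j}$. Hence, by (2.4) and the Borel–Cantelli lemma, $E$ meets every line parallel to $e$ in a set of measure zero.

Let $y=u+te\notin E$ and $z=\Psi(u,w_0)\in Q$. Then (2.5) fails for all sufficiently small cubes.

Take $x=\Psi(u',w)$ near $z$ and put $\Delta=\|F(x)-y\|$. Let $\rho$ be the distance from $w$ to $\{w'\in W\mid g(u,w')=t\}$. It is small, because $\rho\le\|w-w_0\|$. From (2.3) we obtain
$$\|u'-u\|\le C\Delta,\qquad|g(u,w)-t|\le C\Delta,\qquad d_Q(x)\le C(\Delta+\rho).$$
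If $\rho\le\Delta$, then $\varphi(d_Q(x))\le d_Q(x)\le C\Delta$. Otherwise $d_Q(x)\le C\rho$, and we choose a dyadic cube $D\ni w$ with $\rho/2\le l(D)<\rho$. The interval $g(u,D)$ contains $g(u,w)$ but not $t$. Since (2.5) fails,
$$\varphi(\rho/2)\le\varphi(l(D))<|g(u,w)-t|\le C\Delta.$$
In both cases (2.1) follows.

Now let $x=\Psi(u,w)\in Q$ be near $z$, and let $D\ni w$ be a dyadic cube of small side $l$. This time $t$ belongs to $g(u,D)$, and its distance from either endpoint exceeds $\varphi(l)$. Therefore
$$t'\in g(u',D)\qquad\text{whenever}\quad(L+1)\|u'-u\|+|t'-t|\le\varphi(l).$$
Thus every point within $c\varphi(l)$ of $y$ has a preimage within $Cl$ of $x$. This is (2.2).

PROOF OF THEOREM 1. It remains to show that the points of corank at least two have null image. By separability we may work near one such point $z$. Take for $Y_0$ the range of $F'(z)$, so that $m\ge2$ in (2.3). For a compact cube $W'\subset W$, the set
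$$\{u+G(u,w)\mid u\in B,\ w\in W',\ \operatorname{rank}G_w(u,w)\le m-2\}$$
is closed in $B+V$, hence Borel. By Proposition 1, its intersection with each translate of $V$ has zero Hausdorff measure of dimension
$$m-2+\frac{k+2}{1+k/2}=m.$$
So it is null, and Proposition 2 completes the proof.

For a real function on $\mathbb R^{k+1}$ no chart is needed, and the proof of Proposition 2 uses only continuity of the function.

COROLLARY 1.1. *Let $F$ be of class $C^{1+k/2}$. For almost every $y$ with $Q=F^{-1}(y)\neq\emptyset$, every $p>k+1$ and every compact $K\subset U$, there is $C$ such that*
$$d_Q(x)\le C\|F(x)-y\|^{1/p},\qquad x\in K.$$
*If $F$ is also proper, the Hausdorff distance between $F^{-1}(y')$ and $Q$ is $O(\|y'-y\|^{1/p})$ as $y'\to y$.*

PROOF. Apply Theorem 1 to a gauge equal to $t^{k+1}\log^{-2}(1/t)$ near zero. Finitely many of the balls in (2.1) cover $K\cap Q$, and on the rest of $K$ the function $\|F-y\|$ is bounded away from zero. This gives the first assertion. If $F$ is proper, finitely many of the balls cover $Q$, and they cover $F^{-1}(y')$ for $y'$ near $y$. Then (2.1) and (2.2) bound the two halves of the Hausdorff distance.

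Adding inequalities affects neither the smoothness nor the exponent.

COROLLARY 1.2. *Let $U\subset\mathbb R^{m+k}$ be open, let $f_1,\dots,f_{m+l}\in C^{1+k/2}(U)$, and put*
$$Q=\{x\in U\mid f_i(x)=y_i\ (i\le m),\ f_i(x)\le y_i\ (i>m)\}.$$
*For almost every $y$ with $Q\ne\emptyset$, every $p>k+1$ and every compact $K\subset U$, there is $C$ such that*
$$d_Q(x)^p\le C\Big(\sum_{i\le m}|f_i(x)-y_i|+\sum_{i>m}(f_i(x)-y_i)^+\Big),\qquad x\in K.$$

PROOF. Replace $f_i(x)$ by $f_i(x)+\xi_i^2$ for $i>m$. The resulting mapping of $(x,\xi)$ has index $k$. Apply Corollary 1.1 on the compact set where $x\in K$ and $\xi_i=((y_i-f_i(x))^+)^{1/2}$.

**3. Sharpness of the gauge and of the smoothness.**

THEOREM 2. *Let $k,m\ge1$. There are mappings $F:\mathbb R^{m+k}\to\mathbb R^m$ as follows.*

(a) *There is $F$, of class $C^s$ for all $s<k+1$, such that for each gauge $\varphi$ violating (1.2), almost no $y\in[0,1]^m$ is a $\varphi$-regular value.*

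(b) *If $m\ge2$, then for each gauge $\varphi$ there is $F$, of class $C^s$ for all $s<1+k/2$, such that almost no $y\in[0,1]^m$ is a $\varphi$-regular value.*

(c) *If $m\ge2$, there is $F$, of class $C^s$ for all $s<1+k/2$, whose range has positive measure and empty interior.*

Part (c) is an example of the kind studied in [1]. We include it to show that openness is lost at the same threshold.

PROOF. Put $\mu=1$ in (a) and $\mu=2$ in (b), (c). Let $N=k+\mu$ and $q=3^N$. It suffices to construct a mapping $f:\mathbb R^N\to\mathbb R^\mu$ with the stated properties and to set $F(u,x)=(u,f(x))$, $u\in\mathbb R^{m-\mu}$.

We define families $\mathcal D_j$ of closed cubes of side $l_j$, starting from $\mathcal D_0=\{[0,1]^N\}$. Divide each cube of $\mathcal D_{j-1}$ into $3^{\mu N}=q^\mu$ equal cells. Label the cells bijectively by the vectors in $\{0,\dots,q-1\}^\mu$, giving the central cell the label $0$. Shrink each cell about its centre by the factor $1-2\eta_j$, where $\eta_j=(j+2)^{-2}$. The resulting cubes $D$, with their labels $\nu(D)$, form $\mathcal D_j$. Since $2\sum_{j\ge1}\eta_j<4/5$,
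$$3^{-\mu j}/5\le l_j\le3^{-\mu j}.$$

Put $\sigma_j=\eta_j3^{-\mu}l_{j-1}/2$. For $D\in\mathcal D_j$ choose a smooth function $0\le\chi_D\le1$ which equals $1$ on $D$ and vanishes both outside the cell of $D$ and within $\sigma_j$ of the boundary of that cell. We may assume that its $i$th derivatives are bounded by $C_i\sigma_j^{-i}$. Set
$$H_j=\sum_{D\in\mathcal D_j}\nu(D)\chi_D,\qquad G_J=\sum_{1\le j\le J}q^{-j}H_j\quad(0\le J\le\infty).$$
We have $\|H_j\|_{C^s}\le C_s\sigma_j^{-s}$ and
$$\sum_jq^{-j}\sigma_j^{-s}<\infty\qquad\text{for }s<N/\mu.\tag{3.1}$$
Thus all the $G_J$, including $G_\infty$, are uniformly bounded in $C^s$ for each such $s$.

On $D\in\mathcal D_j$ the mapping $G_j$ has a constant value $a_D$. These values run through the grid $q^{-j}\{0,\dots,q^j-1\}^\mu$. For finite $J$ the range of $G_J$ is a finite union of segments, each joining a value $a_D$ to the value belonging to the parent of $D$.

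To prove that $y$ is not a $\varphi$-regular value of $f$, it is enough to find a bounded sequence $x_i$ with
$$f(x_i)\to y,\qquad\|f(x_i)-y\|<i^{-1}\varphi(i^{-1}d_Q(x_i)),\tag{3.2}$$
where $Q=f^{-1}(y)$. Indeed, any limit point of the sequence lies in $Q$ and violates (1.1) for every $c$.

(a) Take $f=G_\infty$. We have $f\ge a_D$ on $D\in\mathcal D_j$, with equality at the centre $x_D$. So if $y<a_D$, then
$$|f(x_D)-y|=a_D-y,\qquad d_Q(x_D)\ge3^{-j}/10.$$
Fix $i$ and put $\psi_j=\min\{1,\ q^ji^{-1}\varphi(3^{-j}/(10i))\}$. Since $q=3^{k+1}$ and (1.2) fails, $\sum\psi_j=\infty$.

Philipp [13] proved that if $q\ge2$ is an integer and the intervals $I_j\subset[0,1]$ have infinite total length, then for almost every $y$ the fractional part of $q^jy$ lies in $I_j$ infinitely often. Take $I_j=(1-\psi_j,1)$. For almost every $y\in(0,1)$ we obtain arbitrarily large $j$ and cubes $D\in\mathcal D_j$ with $0<a_D-y<q^{-j}\psi_j$. Choosing for each $i$ the centre of one such cube with $j\ge i$ gives (3.2).

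(b) For $D\in\mathcal D_j$, $j\ge1$, let $K_D$ be a cube of side $\sigma_{j+1}$ in a corner of $D$. All $H_i$ with $i>j$ vanish on $K_D$, so $G_\infty=a_D$ there. The cubes $K_D$ have disjoint interiors. Let $T_D$ be the homothety taking $K_D$ onto $[0,1]^N$. Choose integers $J_j\ge1$ with
$$q^{-J_j}<j^{-1}\varphi(j^{-1}\sigma_1\sigma_{j+1}),$$
and set
$$f=G_\infty+\sum_{j\ge1}q^{-j}\sum_{D\in\mathcal D_j}G_{J_j}\circ T_D.$$
The $j$th term of the series has $C^s$ norm at most $C_sq^{-j}\sigma_{j+1}^{-s}$. By (3.1), $f\in C^s$ for $s<N/2=1+k/2$.

Each $f(K_D)$ is a finite union of segments. Hence almost every $y\in[0,1]^2$ lies in none of these sets. Fix such a $y$. Given $j$, choose $D\in\mathcal D_j$ with $y\in a_D+[0,q^{-j}]^2$. There is $x_j\in K_D$ such that $T_Dx_j$ lies in a cube of $\mathcal D_{J_j}$ and
$$\|f(x_j)-y\|\le q^{-j-J_j}.$$
This point is at distance at least $\sigma_1\sigma_{j+1}$ from the boundary of $K_D$, and $K_D$ does not meet $Q$. So (3.2) holds.

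(c) Take $f=\sum\lambda_jH_j$ with $\lambda_j=(1+2^{-j})q^{-j}$. The smoothness follows from (3.1). Let $P$ be the set of sums $\sum\nu_j\lambda_j$ with $\nu_j\in\{0,\dots,q-1\}$. The numbers $t_j=(q-1)\sum_{i>j}\lambda_i$ satisfy $q^{-j}<t_j<\lambda_j$. Thus $P$ is a decreasing intersection of unions of $q^j$ disjoint intervals of length $t_j$, so it is nowhere dense and has positive measure. The range of $f$ is the union of $P\times P$ and countably many segments. By Baire's theorem it has empty interior. This proves the theorem.

A Lipschitz function has Hölder error bounds at almost every level, by the remark after the proof of Theorem 1. For the linear gauge the situation is very different.

THEOREM 3. *Let $n\ge2$, and give $I=[0,1]^n$ the Euclidean metric. In the space of $1$-Lipschitz real functions on $I$ with the uniform metric, the functions having no regular point in the sense of [8] form a residual set.*

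PROOF. Let $V\subset I$ be a closed cube with rational vertices and $R$ a positive integer. Denote by $O(V,R)$ the set of $f$ such that for each $y\in f(V)$ there is a closed ball $B(x,r)\subset V$ with
$$y\notin f(B(x,r)),\qquad|f(x)-y|<r/R.$$
This set is open, by compactness of $f(V)$. A function belonging to all $O(V,R)$ has no regular point. It remains to prove that $O(V,R)$ is dense.

Any function of our space can be approximated by a $(1-\eta)$-Lipschitz function $f$, $\eta>0$, which is nonconstant on $V$. After composing with a nondecreasing $1$-Lipschitz function close to the identity, we may assume that $f|_V$ attains both extreme values on sets with interior. Choose an integer $L>2R/\eta$. As $n\ge2$, there are $L$ disjoint closed segments in the interior of $V$, each joining a minimum point to a maximum point.

Divide $f(V)$ into equal small intervals of length $2r/L$ by points $y_0<\dots<y_M$. Choose $x_i$ with $f(x_i)=y_i$ on the segment numbered $i$ modulo $L$. Two such points on one segment are more than $2r$ apart. So for small $r$ the balls $B(x_i,r)$ are disjoint and lie in $V$.

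Let $\Theta$ be the identity outside these balls, and let it act radially in each of them by $t\mapsto(t-\eta r)^+/(1-\eta)$. Then $f\circ\Theta$ is $1$-Lipschitz, is within $r$ of $f$, has the same range on $V$, and equals $y_i$ on $B(x_i,\eta r)$. Each $y\in f(V)$ satisfies $0<|y-y_i|\le2r/L<\eta r/R$ for some $i$. Hence $f\circ\Theta\in O(V,R)$.

**4. Perturbations of the mapping.** In this section $n=m+k$, $k\ge1$, and $I=[0,1]^n$.

THEOREM 4. *Let $U\subset\mathbb R^n$ be open and $F\in C^{1+\alpha}(U,\mathbb R^m)$, where $k/(2k+6)<\alpha<1$. Then for almost every $m\times n$ matrix $A$, the conclusion of Theorem 1 holds for $F+A$ and every gauge satisfying (1.2). In particular, $C^{3/2}$ suffices for all $m$ and $k$.*

PROOF. By Proposition 2 we may assume $m\ge2$. By the same proposition and Fubini's theorem, it is enough to show that for each compact cube $K\subset U$ and each $R$ the compact set
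$$Z=\{(A,F(x)+Ax)\mid\|A\|\le R,\ x\in K,\ \operatorname{rank}(F'(x)+A)\le m-2\}$$
has measure zero.

Divide $K$ into $O(r^{-n})$ cubes of side $r$. Consider the contribution of one cube $D$, with centre $x_D$. For each $A$ which contributes, $F'(x_D)+A$ is within $Cr^\alpha$ of a matrix of rank at most $m-2$.

Take a two-dimensional subspace of the left kernel of the latter matrix. By choosing a largest minor, we find a basis of this subspace which has an identity block and all entries at most one in modulus. Consequently two rows of $F'(x_D)+A$ are within $Cr^\alpha$ of the span of the other $m-2$ rows. This span has codimension at least $k+2$, so these matrices $A$ form a set of measure $O(r^{2\alpha(k+2)})$.

For each such $A$, the set $(F+A)(D)$ is within $Cr^{1+\alpha}$ of an $(m-2)$-dimensional ball of radius $Cr$. Its measure is therefore $O(r^{m+2\alpha})$. The measure of $Z$ is thus at most
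$$Cr^{-n+2\alpha(k+2)+m+2\alpha}=Cr^{\alpha(2k+6)-k},$$
which tends to zero with $r$.

THEOREM 5. *Let $m\ge2$. There are a compactly supported $C^1$ mapping $F:\mathbb R^n\to\mathbb R^m$ and $\delta>0$ with the following property. If $g\in C^\infty(\mathbb R^n,\mathbb R^m)$ and*
$$\|g\|,\ \|g'\|,\ \|g''\|\le\delta\quad\text{on }I,\tag{4.1}$$
*then $F-g$ has a zero which is not $t^p$-regular for any $p>0$.*

We need two auxiliary constructions. The first gives a mapping tangent to every small $g$.

PROPOSITION 3. *Let $m\ge1$, $0<\alpha<1$ and $m(1+\alpha+n\alpha)<n$. There are an integer $b$, constants $K\ge1$ and $\delta>0$, a compactly supported mapping $F_0:\mathbb R^n\to\mathbb R^m$ of class $C^s$ for all $s<1+\alpha$, and finite families $\mathcal E_j$ of cubes in $I$ of side $r_j=(3b)^{-j}$, with the following properties.*

(i) *Each $D\in\mathcal E_j$ contains a cube $D^0$ of side $r_j/b$ on which $F_0$ equals an affine mapping $P_D$. All the cubes $D^0$ have disjoint interiors.*

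(ii) *For each $C^2$ mapping $g$ satisfying (4.1), there is a decreasing sequence $D_j\in\mathcal E_j$ such that for $D=D_j$,*
$$\|g-P_D\|\le Kr_j^{1+\alpha},\qquad\|g'-P_D'\|\le r_j^\alpha\qquad\text{on }D.\tag{4.2}$$
*At the common point of the $D_j$, the mapping $F_0-g$ vanishes together with its derivative.*

PROOF. Put $\gamma=(3b)^{-\alpha}$. Take a $\gamma/(6b)$-net of vectors $v$ in the unit ball of $\mathbb R^m$, and a $\gamma/2$-net of matrices $A$ in the unit ball of the $m\times n$ matrices. This can be done with at most $Cb^{m(1+\alpha+n\alpha)}$ pairs $(v,A)$. Fix $b$ so large that there are fewer than $b^n$ pairs, and set $K=12b/\gamma$, $\delta=\gamma/2$.

Start with $\mathcal E_0=\{I\}$ and $P_I=0$. Divide $D\in\mathcal E_j$ into $b^n$ equal cells. Assign a different cell to each pair $(v,A)$, and let $D^0$ be an unassigned cell. In each assigned cell take the concentric cube $D'$ of one third the side. These cubes form $\mathcal E_{j+1}$. Writing $x_{D'}$ for the centre of $D'$, put
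$$P_{D'}(x)=P_D(x)+Kr_j^{1+\alpha}v+r_j^\alpha A(x-x_{D'}).$$
Let $\chi_{D'}$ be a rescaled copy of a fixed smooth function, equal to $1$ on $D'$ and supported in the interior of its cell. Define $F_0$ as the sum of all the mappings $\chi_{D'}(P_{D'}-P_D)$.

The sum over one generation has $i$th derivatives of size $O(r_j^{1+\alpha-i})$ for $i=0,1,2$. So the series converges in $C^s$ for $s<1+\alpha$. On $D\in\mathcal E_j$ the sum of the first $j$ generations is $P_D$, and later generations vanish on $D^0$. This proves (i).

By (4.1), the cube $I$ satisfies (4.2). Suppose that $D\in\mathcal E_j$ does. Choose $v$ and $A$ nearest to
$$\frac{(g-P_D)(x_D)}{Kr_j^{1+\alpha}}\qquad\text{and}\qquad\frac{g'(x_D)-P_D'}{r_j^\alpha}$$
respectively. On the corresponding cube $D'$,
$$\|g'-P_{D'}'\|\le\tfrac12\gamma r_j^\alpha+\delta r_j\le r_{j+1}^\alpha,\qquad\|g-P_{D'}\|\le\Big(\frac{K\gamma}{6b}+2\Big)r_j^{1+\alpha}=Kr_{j+1}^{1+\alpha}.$$
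This gives the sequence $D_j$. The last assertion follows from (4.2) and the $C^1$ convergence of the series.

For $m=1$ the hypothesis of Proposition 3 reads $\alpha<k/(k+2)$. So for $k\ge3$ there is a $C^{3/2}$ function whose small affine perturbations all have a critical zero. Passing to $(u,F_0(x))$ gives such an example for every $m$. Theorem 4 therefore cannot be obtained by removing the critical points.

The second construction gives mappings which come close to many values without attaining them, even after a perturbation.

PROPOSITION 4. *Let $m\ge2$, $q=3^n$ and $I'=[1/q,1-1/q]^n$. There are smooth mappings $T_J:\mathbb R^n\to\mathbb R^m$, $J\ge1$, vanishing outside $I$ and uniformly bounded in $C^1$, with the following property. If $h:I\to\mathbb R^m$ is $\tau$-Lipschitz, $0<\tau\le1$, and $\|h\|\le1/4$, then the set of $y\in[0,1]^m$ satisfying*
$$\min_I\|T_J+h-y\|>\tau q^{-J},\qquad\min_{I'}\|T_J+h-y\|\le q^{-J}\tag{4.3}$$
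*has measure at least $(3/4)^m-CJ\tau$, where $C$ depends only on $n$ and $m$.*

PROOF. Divide $I$ into $(q/3)^n=q^{n-1}\ge q^m$ cells of side $3/q$. Choose $q^m$ of them, label them by the vectors $\nu\in\{0,\dots,q-1\}^m$, and take their concentric cubes of side $1/q$. These form the first generation, and they lie in $I'$. Repeat the construction inside each cube.

For a cube $D$ of generation $j$, let $0\le\chi_D\le1$ be smooth, equal to $1$ on $D$, supported in the interior of its cell, and such that $\|\chi_D'\|\le Cq^j$. Set
$$T_J=\sum_{j=1}^Jq^{-j}\sum_{D\text{ of generation }j}\nu(D)\chi_D.$$
The derivatives of different generations have disjoint supports, which gives the uniform $C^1$ bound. On a cube $D$ of generation $j$ the first $j$ terms have a constant sum $a_D$.

Put $R_D=a_D+h(x_D)+[0,q^{-j}]^m$, where $x_D$ is the centre of $D$. For the children $D'$ of $D$, the cubes $a_{D'}+[0,q^{-j-1}]^m$ tile $a_D+[0,q^{-j}]^m$, and $\|h(x_{D'})-h(x_D)\|\le\tau q^{-j}$. So $R_D\setminus\bigcup R_{D'}$ has measure at most $C\tau q^{-jm}$.

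There are $q^{jm}$ cubes of generation $j$. Hence, outside a set of measure $CJ\tau$, every $y\in R_I$ lies in $R_D$ for some $D$ of generation $J$. For such $y$ the point $x_D$ gives the second inequality in (4.3). Also $R_I\cap[0,1]^m$ has measure at least $(3/4)^m$.

On a cube $D$ of generation $j<J$ with its children removed, $T_J$ takes values in $q^m$ segments of length at most $q^{-j}$. On a cube of generation $J$ it is constant. In either case $\|h-h(x_D)\|\le\tau q^{-j}$ on this piece of $I$. The $\tau q^{-J}$-neighbourhood of the image of the piece under $T_J+h$ thus has measure at most
$$C\tau^{m-1}q^{-jm}\le C\tau q^{-jm}.$$
Summing over the pieces, we find that the first inequality in (4.3) fails on a set of measure at most $CJ\tau$.

PROOF OF THEOREM 5. Since $n>m$, Proposition 3 applies with some small $\alpha$. We keep its notation. Let $(p_j)_{j\ge1}$ be a sequence of positive integers in which each positive integer occurs infinitely often. At generation $j\ge1$ write
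$$J=jp_j,\qquad\tau=j^{-2},\qquad\lambda=4Kr_j^{1+\alpha},\qquad\rho=\frac{r_j}{3bj^2}.$$

For $D\in\mathcal E_j$, divide $D^0$ into $j^{2n}$ cubes $\Delta$ of side $3\rho$. Let $S_\Delta$ be the homothety taking $[-1,2]^n$ onto $\Delta$. Fix a smooth function $\omega$ equal to $1$ on $I$ and supported in $(-1,2)^n$. We obtain $F$ by adding to $F_0$ all the mappings
$$\lambda\,(T_J-\omega y_\Delta)\circ S_\Delta^{-1},$$
with vectors $y_\Delta\in[0,1]^m$ still to be chosen. The sum over generation $j$ has $C^1$ norm $O(\lambda/\rho)=O(j^2r_j^\alpha)$. So $F$ is $C^1$ for every choice of these vectors.

Suppose that $g$ satisfies (4.2) on $D$. For $\Delta\subset D^0$ we have, on $I$,
$$(F-g)\circ S_\Delta=\lambda(T_J+h-y_\Delta),\qquad h=\lambda^{-1}(P_D-g)\circ S_\Delta.$$
By (4.2), $h$ is $\tau$-Lipschitz and $\|h\|\le1/4$. Say that $\Delta$ *serves* $g$ if (4.3) holds with this $h$ and $y=y_\Delta$.

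Fix $p$ and consider large $j$ with $p_j=p$. Then $J\tau=p/j$ is small. Choose the $y_\Delta$ independently and uniformly at random. By Proposition 4, the probability that no $\Delta\subset D^0$ serves a given $g$ is at most
$$(1-2^{-m})^{j^{2n}}.\tag{4.4}$$

Choose an integer $N=N(p)$ with $(3b)^{N-2}>q^p$. Let $\mathcal G_D$ be the set of $C^\infty$ mappings which satisfy (4.2) on $D$ and whose derivatives of orders at most $N$ are bounded by $j$ on $I$. Put $\varepsilon=\lambda\tau q^{-J}$, and note that
$$\varepsilon\ge j^{-2}\big((3b)^2q^p\big)^{-j}.$$
On $D$, each member of $\mathcal G_D$ is within $C_Njr_j^N=o(\varepsilon)$ of its Taylor polynomial of degree $N-1$ at $x_D$. Group the members according to their Taylor coefficients, with precision a small multiple of $\varepsilon$, and take one member from each group. This gives an $\varepsilon$-net in $\mathcal G_D$, for the uniform norm on $D$, with at most $e^{C_pj}$ elements.

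For large $j$ the product of this number and (4.4) is less than one. We can therefore fix the $y_\Delta$ so that each element of the net is served by some $\Delta\subset D^0$. Do this for every $p$, all sufficiently large $j$ with $p_j=p$, and every $D\in\mathcal E_j$. Choose the remaining $y_\Delta$ arbitrarily.

Now let $g\in C^\infty$ satisfy (4.1). Let $D_j$ be the cubes of Proposition 3(ii), $z$ their common point, and $Q$ the zero set of $F-g$. Fix $p$. For all large $j$ with $p_j=p$ we have $g\in\mathcal G_{D_j}$. Take an element of the net within $\varepsilon$ of $g$, and a cube $\Delta$ which serves it.

By (4.3), $F-g$ has no zero in $S_\Delta(I)$. Moreover, there is $x_j\in S_\Delta(I')\subset D_j$ with
$$\|(F-g)(x_j)\|\le2\lambda q^{-pj},\qquad d_Q(x_j)\ge\rho/q\ge cj^{-2}(3b)^{-j}.$$
Since $x_j\to z$, we have $z\in Q$. The same estimates show that $z$ is not $t^{p'}$-regular if $q^p>(3b)^{p'}$. As $p$ is arbitrary and $z$ does not depend on $p$, the theorem follows.

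## REFERENCES

1. S. M. Bates, *On the image size of singular maps*. I, Proc. Amer. Math. Soc. **114** (1992), 699–705; II, Duke Math. J. **68** (1992), 463–476.
2. ———, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc. **117** (1993), 279–283.
3. P. Berger, *Generic family with robustly infinitely many sinks*, Invent. Math. **205** (2016), 121–172.
4. J. P. R. Christensen, *On sets of Haar measure zero in abelian Polish groups*, Israel J. Math. **13** (1972), 255–260.
5. A. Daniilidis and C. H. J. Pang, *Continuity of set-valued maps revisited in the light of tame geometry*, arXiv:0905.0373.
6. H. Federer, *Geometric measure theory*, Springer, New York, 1969.
7. A. Ferone, M. V. Korobkov and A. Roviello, *On some universal Morse–Sard type theorem*, arXiv:1706.05266.
8. A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc. **251** (1979), 61–69.
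9. ———, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl. **335** (2007), 882–901.
10. R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom. **14** (1979), 593–594.
11. S. Łojasiewicz, *Sur le problème de la division*, Studia Math. **18** (1959), 87–136.
12. C. G. Moreira, *Hausdorff measures and the Morse–Sard theorem*, Publ. Mat. **45** (2001), 149–162.
13. W. Philipp, *Some metrical theorems in number theory*, Pacific J. Math. **20** (1967), 109–127.
14. A. Sard, *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc. **48** (1942), 883–890.
15. S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math. **87** (1965), 861–866.
16. H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.
17. Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. **264** (1983), 495–515.
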